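# The Price of Reducing Intentions to Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Governatori, Olivieri, Scannapieco, Rotolo and Cristani derive an agent's intentions from her current beliefs, the norms, and chains of ranked outcomes. We determine how stable such intentions can be. We require intentions to be jointly achievable and Pareto optimal, and we consider local domains, where one change of belief can always be repaired at bounded cost. An agent who remembers her intentions then reconsiders $O(1)$ of them per change in the long run. For a randomised agent who retains $b$ bits besides her current beliefs, and changes that are independent of her random choices, we prove that the optimal worst-case rate on domains of size $S$ is $\Theta(1+S/(b+1))$. The lower bound is unconditional and holds for uniformly random changes. We also study chains of $k$ alternatives in which conflicts are pairwise and involve alternatives of equal rank. There the optimal worst-case rate of history-independent agents is exactly $2^k-1$, whereas a committed agent needs at most $2k$.

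## 1 Introduction and motivation

The question of this paper is whether an agent who must keep a sensible plan in a changing world can compute her intentions from what she currently believes and wants.

Bratman (1987) argued that she cannot. Intentions resist reconsideration, and this is one of his reasons for treating them as a separate attitude. The BDI architecture follows him (Rao and Georgeff 1991). Governatori et al. (2016) take the opposite route. Their only motivational primitive is the *outcome rule*

$$a_1,\dots,a_j\Rightarrow_{\mathsf U} c_1\odot\cdots\odot c_k,$$

which lists the acceptable alternatives in a context, best first. A Modal Defeasible Logic filters these chains through beliefs and norms, and so produces desires, goals, intentions and social intentions. When the facts change, the same derivation supplies a plan B. The authors suggest that this gives a semantics for intention reconsideration, and leave its development open.

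Such a semantics should meet three requirements.

**Desideratum 1: Reduction.** Intentions are determined by the rules and the current facts.

**Desideratum 2: Rationality.** The intended outcomes can be achieved together without violating a norm. Moreover, no chain could receive a better alternative without another receiving a worse one.

**Desideratum 3: Stability.** A small change of belief leads, on average, to few changes of intention.

We show that the three are incompatible in general, and we measure how much of the first must be given up. We consider only *local* domains, in which the world itself never forces a large change. In these domains an agent who starts from her previous intentions meets Desiderata 2 and 3. The results are as follows.

* **Stability requires memory** (Theorem 3). In some local domains of size $S$, with uniformly random changes of belief, a rational agent whose intentions carry $h$ bits about the past, given her current beliefs, reconsiders $\Omega(1+S/(h+1))$ intentions per change. In particular, a reductive agent changes a constant fraction of all her intentions per step, whatever logic she uses.
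* **This trade-off is optimal** (Theorem 4). In every local domain and for every $b$, a randomised agent with $b$ bits of memory attains rate $O(1+S/(b+1))$, on any sequence of changes fixed in advance. We do not bound her computation time.
* **Each fallback doubles the price** (Theorem 6). Suppose that chains have length $k$, that each is triggered by its own fact, and that conflicts are pairwise and between alternatives of equal rank. The optimal worst-case rate of history-independent agents is then exactly $2^k-1$. Commitment gives at most $2k$.

## 2 The intuition behind the results

Alice will spend the weekend either in town or on the coast, and she has $m$ friends in each place. For each friend she has a rule

$$\mathit{invited}_i\Rightarrow_{\mathsf U}\mathit{visit}_i\odot\mathit{phone}_i .$$

She can visit only the friends who live where she stays. If all invitations come from one place, she should go there. Otherwise either place is a rational choice.

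Start with all the town invitations. Add the coastal ones one at a time, and then withdraw the town ones. If her choice is a fixed function of the invitations, some single step reverses it and alters at least $m$ intentions. A friend who keeps issuing and withdrawing that invitation makes her pay this cost each time. If she is committed, she moves only when she can do so without loss, and the wavering friend costs her little.

This example does not refute reduction. Alice can rank her friends at random, once, and go wherever the highest-ranked host lives. She then changes $O(1)$ intentions per step in expectation. Both the example and its remedy are due, in the language of graphs, to Censor-Hillel et al. (2016). Our lower bounds must therefore defeat every way of breaking ties.

**Many distant plans.** Simple norms can make the admissible plans form an error-correcting code, so that every change of plan is expensive. We arrange that each plan is rational in an exponentially small fraction of the situations. A plan that survives for $\ell$ steps must then reveal $\Omega(\ell)$ bits about the agent's past.

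**Many fallbacks.** The rules that fail to obtain their first choice compete for their second. We arrange that a stable agent without memory satisfies almost no rule at any rank. Yet withdrawing a $2^{-k}$ fraction of the rules forces her to satisfy all the others.

## 3 Logic

We use the three kinds of rule of Governatori et al. (2016) to describe the agent's problem. We do not fix a proof theory for solving it, since the lower bounds are to apply to all of them.

**Definition 1 (Domain).** A *domain* has disjoint finite sets of *context atoms* and *action atoms*, and finitely many rules of the following forms:

1. belief rules $l_1,\dots,l_j\Rightarrow c$ and obligation rules $l_1,\dots,l_j\Rightarrow_{\mathsf O}c$, where the $l_i$ are literals and $c$ is an action literal;
2. outcome rules $l_1,\dots,l_j\Rightarrow_{\mathsf U}c_1\odot\cdots\odot c_k$, where the $l_i$ are context literals and the $c_i$ are action literals.

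Every atom occurs in some rule. The *size* $S$ is the number of rules plus the number of literal occurrences.

A *situation* $x$ is a truth assignment to the context atoms and represents the current beliefs. A *plan* $z$ is an assignment to the action atoms. It is *admissible* in $x$ if $(x,z)$ satisfies the head of each belief or obligation rule whose body it satisfies. Thus these rules are hard constraints here. We assume that every situation has an admissible plan.

**Definition 2 (Rational intentions).** An outcome rule is *triggered* in $x$ if its body holds in $x$. Under a plan, a triggered rule *adopts* the first true literal of its chain. Its *level* is $k-j+1$ if it adopts the $j$-th of $k$ literals, and $0$ if it is not triggered or adopts none. The vector of levels is a *profile*. Let $V(x)$ be the set of profiles of the plans admissible in $x$. A profile is *rational* in $x$ if it is maximal in $V(x)$ for the componentwise order.

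A profile records the agent's social intentions, chain by chain. Any way of ranking the rules and serving them in that order yields a rational profile.

We write $\operatorname{dist}$ for the number of coordinates in which two situations, or two profiles, differ. We write $\|\cdot\|$ for the $\ell_1$ norm and $\operatorname{val}(v)$ for the sum of the entries of $v$. Note that $\operatorname{dist}(v,w)\le\|v-w\|$ and $0\le\operatorname{val}(v)\le S$. Situations at distance one are *neighbours*.

**Definition 3 (Locality).** For an integer $K\ge1$, a domain is *$K$-local* if, for all neighbours $x,x'$ and every $v\in V(x)$, some $v'\in V(x')$ has $\|v-v'\|\le K$.

**Definition 4 (Agent).** A *run* is a sequence $x_0,x_1,\dots$ in which consecutive situations are neighbours. In the *random run*, $x_0$ is uniform and each step flips an independently and uniformly chosen context atom.

An *agent* outputs a vector of levels $v_t$ as a function of $x_0,\dots,x_t$ and a random seed $\omega$, which is independent of the run. She is *rational* if $v_t$ is always rational in $x_t$. Her *rate* on a run is

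$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\operatorname{dist}(v_{t-1},v_t).$$

**Definition 5 (Memory).** A *$b$-bit agent* has a state $\sigma_t\in\{0,1\}^b$, and $v_t$ is a fixed function of $(\omega,\sigma_t,x_t)$. The state $\sigma_0$ is a function of $(\omega,x_0)$, and $\sigma_t$ is a fixed function of $(\omega,\sigma_{t-1},x_{t-1},x_t)$. A $0$-bit agent is *reductive*.

An agent is *history independent* if, over all runs and times, the distribution of $v_t$ depends only on $x_t$. The *history dependence* of an agent is the conditional mutual information

$$h=\sup_t I(v_t;\,x_0,\dots,x_{t-1}\mid x_t),$$

measured in bits on the random run.

Take any theory in the logic of Governatori et al., with any auxiliary atoms and any superiority relation, possibly drawn at random. Add $x_t$ as facts, and read a profile from the extension. This defines a reductive agent. If the truth values of $b$ further atoms are carried from one deliberation to the next, it defines a $b$-bit agent.

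**Proposition 1.** *Reductive agents are history independent. History-independent agents have $h=0$, and $b$-bit agents have $h\le b$.*

At the other extreme, an agent may remember her whole profile. Let the domain be $K$-local, let $v\in V(x)$, and let $x'$ be a neighbour of $x$. The operation $\mathrm{Commit}(v,x')$ chooses $v'\in V(x')$ with $\|v-v'\|\le K$, and returns a profile $v''\ge v'$ that is rational in $x'$. The *committed agent* starts from a rational profile and applies this operation at every step.

**Proposition 2.** *If $\ell$ successive applications of* Commit *take $v_0$ through $v_1,\dots,v_\ell$, then*

$$\sum_{t=1}^{\ell}\|v_t-v_{t-1}\|\le 2K\ell+\operatorname{val}(v_\ell)-\operatorname{val}(v_0).$$

*Hence the committed agent is rational and has rate at most $2K$ on every run.*

Proofs are collected in the appendices.

## 4 Algorithmic results

We now describe an agent who makes optimal use of a limited memory, and then state the bounds.

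### 4.1 Notation for the algorithm

Fix a $K$-local domain. Let $n$ be the least power of two with $n\ge\max(S,2)$. Pad situations to $n$ coordinates with dummy atoms that do not affect $V$. Let $B(R)$ be the size of a Hamming ball of radius $R$ in $\{0,1\}^n$. Ties are always broken in a fixed order.

The algorithm has one parameter $\tau$, a power of two with $1\le\tau\le n$. Put $L=\log_2(n/\tau)$ and, for $0\le i\le L$,

$$R_i=n4^{-i},\qquad \tau_i=\tau2^{-i},\qquad \alpha_i=\frac{i}{2i+2}.$$

Thus $\tau_i\le R_i$, with equality at $i=L$.

### 4.2 Algorithm

The agent keeps *anchors* $y_0,\dots,y_L$, which are increasingly accurate approximations of the current situation $x$. Coarse anchors change rarely and settle most of her intentions. Fine anchors change often and cause small corrections.

The anchor $y_0$ is a fixed situation. For $i\ge1$, she takes $y_i=x$ if $\tau_i\le1$. Otherwise the seed supplies a set $M_i$ that contains each situation independently with probability $\min(1,\tau_i/B(R_i))$. The *list* of $x$ consists of the members of $M_i$ within distance $R_i+\tau_i$ of $x$. Call $x$ *covered* if its list has a member within distance $R_i$ and has at most $\tau_i^2(1+n/R_i)^{\tau_i}$ members. The anchor is updated as follows.

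* If $x$ is not covered, set $y_i=x$.
* If $x$ is covered and the old anchor is on its list, keep the anchor.
* Otherwise take the nearest member of the list.

An anchor is stored as a position in the list of the current situation.

**Algorithm Reconsider.** On receiving a situation $x$:

1. Update the anchors.
2. Let $u_0$ maximise $\operatorname{val}$ over $V(y_0)$. For $i=1,\dots,L$, let $u_i$ maximise $\operatorname{val}(w)-\alpha_i\|w-u_{i-1}\|$ over $w\in V(y_i)$.
3. Start a new *phase* if this is the first instant, if an anchor has changed, or if the current phase already contains at least $\tau_L$ instants.
4. If a phase has just started, obtain $v$ from $u_L$ by applying Commit along a shortest path from $y_L$ to $x$. Otherwise set $v\leftarrow\mathrm{Commit}(v,x)$.
5. Output $v$. Retain the positions of the anchors, the age of the phase, and the vector $v-u_L$.

### 4.3 Computational results

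**Theorem 3 (Irreducibility).** *There are a constant $\gamma>0$ and $2$-local domains of arbitrarily large size $S$ with the following properties. All chains have length two. The length of each rule and the number of occurrences of each atom are bounded by a constant. On the random run:*

1. *every agent with history dependence $h\le\gamma S$, whose output at each time is rational with probability at least $2/3$, has rate at least $\gamma S/(h+1)$;*
2. *every rational agent has rate at least $\gamma$.*

**Theorem 4 (Optimal use of memory).** *For every $K$-local domain of size $S$ and every integer $b\ge0$, there is a rational $b$-bit agent whose rate on every run is $O\big(K+K^2S/(b+1)\big)$.*

Together with Proposition 1, these theorems give the full trade-off.

**Corollary 5.** *Fix $K\ge2$. In the worst case over $K$-local domains of size at most $S$, the optimal rate of a rational $b$-bit agent is $\Theta(1+S/(b+1))$. In particular, $\Theta(S)$ bits are necessary and sufficient for a bounded rate.*

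In the domains of Theorem 3, each norm is short, but together the norms create conflicts among many outcomes. The last result isolates the cost of the operator $\odot$ when conflicts are pairwise.

**Definition 6 (Stratified domain).** A domain is *stratified of depth $k$* if:

1. each outcome rule has a single premise, which is a context atom occurring nowhere else, and a chain of $k$ action atoms;
2. each action atom occurs in chains at exactly one position, its *rank*;
3. all other rules have the form $a\Rightarrow_{\mathsf O}\neg a'$, for distinct atoms of equal rank.

Such a domain is $k$-local, because a plan stays admissible when the situation changes. So the committed agent has rate at most $2k$.

**Theorem 6 (The price of plan B).** *Let $k\ge1$.*

1. *Every stratified domain of depth $k$ has a rational reductive agent with rate at most $2^k-1$ on every run.*
2. *For every $\varepsilon>0$ there is a stratified domain of depth $k$ in which every rational history-independent agent has rate at least $2^k-1-\varepsilon$ on some run.*

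For fixed $\varepsilon$, the domains built for part 2 have size doubly exponential in $k$.

## 5 Summary and Related Work

Outcome chains, beliefs and norms determine which intentions are rational. In general they do not suffice to make a stable choice among the rational ones. That choice must depend on the past, and Corollary 5 says by how much. This is a quantitative form of Bratman's thesis. Letting the desires or the superiority relation evolve does not avoid it, since they then serve as the memory measured by $h$.

Governatori et al. (2016) claim neither Pareto optimality nor stability, so none of their theorems is contradicted. Our results concern their proposal to obtain reconsideration from the same derivation. For stratified domains with short chains, a reductive policy works. For general local domains, information from earlier deliberations has to be fed back.

Cohen and Levesque (1990), van der Hoek et al. (2007) and van Zee et al. (2020) give logics of the persistence and revision of intentions. Kinny and Georgeff (1991) compare commitment strategies experimentally. These works describe or evaluate commitment, whereas we bound what any agent can do without it. Nayebi (2026) proves that memory is necessary when different histories with the same last observation call for different decisions. Here the situation is fully observed, and it alone determines what is rational.

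The closest technical work is on history independence and sensitivity. Censor-Hillel et al. (2016) maintain a maximal independent set of a graph with one expected adjustment per update, which is optimal. This corresponds to the case $k=1$ of Theorem 6, and our upper bound iterates their theorem. The new part is that the resulting doubling is unavoidable. Berger et al. (2022) bound the switching cost of memoryless task assignment. Li et al. (2023) separate strongly history-independent dictionaries from ordinary ones. Henzinger et al. (2023) prove recourse bounds for algorithms that maintain several explicit solutions.

Fleming and Yoshida (2024) prove polynomial sensitivity lower bounds for approximation algorithms. Yoshida and Zhang (2026) obtain linear ones from locally testable codes, also on average. As in our proof, the distance of a code makes every switch expensive; a similar separation underlies overlap gap arguments (Gamarnik 2021). Sensitivity bounds concern the case $h=0$. Theorem 3 covers every amount of history dependence, in domains where commitment has constant cost, and Theorem 4 matches it throughout.

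Several other ideas are borrowed. Step 2 of Reconsider is a finite form of the variational principle of Ekeland (1974). A hierarchy of lazily updated positions appears in Awerbuch and Peleg (1995). Lemma 11 uses the leave-one-out reasoning by which stability implies generalisation (Bousquet and Elisseeff 2002).

Two questions remain. Reconsider uses exact optimisation and an exponentially long seed, and we do not know when its rate can be attained efficiently. We also do not know whether a reductive agent can have rate bounded in terms of $k$ when pairwise conflicts join alternatives of different ranks.

## Appendix A Proofs of the propositions in Section 3

*Proof of Proposition 1.* The first two claims follow from the definitions. For the third, let $\pi=(x_0,\dots,x_{t-1})$. Since $\omega$ is independent of the run,

$$I(v_t;\pi\mid x_t)\le I(\omega,\sigma_t;\pi\mid x_t)=I(\sigma_t;\pi\mid x_t,\omega)\le b.\qquad\square$$

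*Proof of Proposition 2.* In one application we have $v''\ge v'$ and $\|v-v'\|\le K$. Hence

$$\|v''-v\|\le K+\operatorname{val}(v'')-\operatorname{val}(v')\le2K+\operatorname{val}(v'')-\operatorname{val}(v).$$

Sum over the steps. The bound on the rate follows from $0\le\operatorname{val}\le S$. $\square$

## Appendix B Proof of Theorem 3

We use two published results.

**Sparse codes** (Gallager 1963, Chapter 2 and Appendix A). For every $\delta<1/2$ there are $c>0$ and an integer $\Delta$ with the following property. For all large multiples $m$ of $\Delta$, there is a binary linear code of length $m$, dimension at least $cm$ and minimum distance at least $\delta m$. It is defined by parity checks on at most $\Delta$ coordinates each, with each coordinate in at most $\Delta$ checks.

**Two-function hypercontractivity** (O'Donnell 2014, Chapters 9–10). Let $X$ be uniform in $\{0,1\}^n$. Obtain $X'$ by flipping each coordinate independently with probability $(1-\rho)/2$, where $0\le\rho\le1$. Then $\mathbb E[F(X)G(X')]\le\|F\|_{1+\rho}\|G\|_{1+\rho}$ for all real functions $F,G$, with norms taken under the uniform measure.

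### The domain

Take a code as above with $\delta=0.48$. Fix an integer $s\ge1$ such that $p=2^{-s}\le c$. Put $\mu=pm$ and $d=\lceil0.6\mu\rceil$, and let $m$ be large. Force coordinates to zero, one at a time, until the remaining code $\mathcal C$ has dimension exactly $d+1$. Choose a coordinate $i_0$ on which $\mathcal C$ does not vanish, and set

$$W=\{w\in\mathcal C:w_{i_0}=0\},\qquad P=\{\mathbf 1+w:w\in\mathcal C,\ w_{i_0}=1\}.$$

Then $W$ has dimension $d$, the set $P$ is a coset of $W$, and every $z\in P$ has at most $0.52m$ ones.

The action atoms are $a_1,\dots,a_m$. The set $P$ is defined by parity equations of bounded length, with each variable in boundedly many of them. An equation on $j$ variables is expressed by $2^{j-1}$ obligation rules, which prescribe the last variable for each assignment to the others. With these rules, $P$ is the set of admissible plans.

There are $n=sm$ context atoms $e_{i,j}$, and the outcome rules are

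$$r_i:\ e_{i,1},\dots,e_{i,s}\Rightarrow_{\mathsf U}a_i\odot\neg a_i\qquad(1\le i\le m).$$

Thus $S=\Theta(m)$. Keeping the plan when a context atom flips changes at most one level, by at most $2$. So the domain is $2$-local. Since $m$ ranges over all large multiples of $\Delta$, every large size is attained up to a constant factor, as Corollary 5 requires.

Let $\mathrm{Tr}(x)$ be the set of indices of the triggered rules. For uniform $x$, it contains each index independently with probability $p$. Identify binary vectors with their supports. Call $x$ *regular* if $|w\cap\mathrm{Tr}(x)|>\mu/100$ for every nonzero $w\in W$. For $z\in P$, put

$$B_z=\{x:|z\cap\mathrm{Tr}(x)|\ge d\}.$$

**Lemma 7.**

1. *Each $B_z$ has measure at most $e^{-\mu/200}$.*
2. *A uniform situation is regular with probability at least $1-2e^{-\mu/100}$.*
3. *If $x$ is regular, distinct plans have distinct profiles in $x$. If moreover the profile of $z$ is rational in $x$, then $x\in B_z$.*

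*Proof.* For part 1, apply Markov's inequality to $\exp(0.1|z\cap\mathrm{Tr}(x)|)$. The measure is at most

$$\exp\big(-0.06\mu+0.52(e^{0.1}-1)\mu\big)\le e^{-\mu/200}.$$

For part 2, fix a nonzero $w\in W$ and apply Markov's inequality to $\exp(-4|w\cap\mathrm{Tr}(x)|)$. This gives

$$\Pr\big[|w\cap\mathrm{Tr}(x)|\le\mu/100\big]\le\exp\big(0.04\mu-0.48(1-e^{-4})\mu\big)\le e^{-0.431\mu}.$$

There are fewer than $2^d\le2e^{0.416\mu}$ choices of $w$.

For part 3, two distinct plans differ by a nonzero element of $W$, so they differ on $\mathrm{Tr}(x)$. Now suppose that $|z\cap\mathrm{Tr}(x)|<d$. Some nonzero $w\in W$ vanishes on this set. The plan $z+w$ keeps every first choice achieved by $z$. It also achieves the first choices indexed by the nonempty set $w\cap\mathrm{Tr}(x)$. Hence the profile of $z$ is not rational. $\square$

### A surviving plan reveals the past

Consider any agent on the random run. If $x_t$ is regular and $v_t$ is rational, let $Z_t\in P$ be the unique plan with profile $v_t$. Otherwise let $Z_t=\bot$. Put $\kappa=p/(400s)$ and $\beta_\ell=e\sqrt\ell\,e^{-\kappa\ell}$.

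**Lemma 8.** *If $1\le\ell\le n$ and $\beta_\ell<1$, then for every $t$,*

$$\Pr[Z_t=Z_{t+\ell}\ne\bot]\le\beta_\ell+\frac{h+1}{\log_2(1/\beta_\ell)}.$$

*Proof.* Write $X=x_t$ and $Y=x_{t+\ell}$. For $z\in P$, let

$$f_z(x)=\Pr[Z_t=z\mid X=x],\qquad g_z(y)=\Pr[Z_{t+\ell}=z\mid Y=y].$$

By Lemma 7, both functions vanish outside $B_z$. We first show that

$$\sum_{z\in P}\mathbb E\sqrt{f_z(X)g_z(Y)}\le\beta_\ell.\tag{1}$$

Obtain $X'$ from $X$ by a Poisson number of random flips, with mean $\ell$. The coordinates are then flipped independently, and $\rho=e^{-2\ell/n}$. The number of flips equals $\ell$ with probability at least $1/(e\sqrt\ell)$. Therefore

$$\mathbb E\sqrt{f_z(X)g_z(Y)}\le e\sqrt\ell\;\mathbb E\sqrt{f_z(X)g_z(X')}\le e\sqrt\ell\,\big\|\sqrt{f_z}\big\|_{1+\rho}\big\|\sqrt{g_z}\big\|_{1+\rho}.$$

Let $\xi=e^{-\mu/200}$. If $F$ is supported on a set of measure at most $\xi$, Hölder's inequality gives $\|F\|_{1+\rho}\le\xi^{1/(1+\rho)-1/2}\|F\|_2$. So the product of the two norms is at most

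$$\xi^{(1-\rho)/(1+\rho)}\sqrt{\Pr[Z_t=z]\Pr[Z_{t+\ell}=z]}.$$

By Cauchy–Schwarz, the square roots sum to at most $1$. Also $(1-\rho)/(1+\rho)=\tanh(\ell/n)\ge\ell/(2n)$. This proves (1).

Let $\mathcal E$ be the set of triples $(x,y,z)$ with $z\in P$ and $f_z(x)>g_z(y)$. Given $X$, the variable $Z_t$ is independent of $Y$. Hence, by (1),

$$\Pr[Z_t\ne\bot,\ (X,Y,Z_t)\notin\mathcal E]=\sum_z\mathbb E\big[f_z(X)\mathbf 1\{f_z(X)\le g_z(Y)\}\big]\le\beta_\ell.$$

Writing $q=\Pr[Z_t=Z_{t+\ell}\ne\bot]$, we obtain

$$\Pr[(X,Y,Z_{t+\ell})\in\mathcal E]\ge q-\beta_\ell.\tag{2}$$

Now let $Z'$ have the same conditional distribution given $Y$ as $Z_{t+\ell}$, and be independent of $X$ given $Y$. Again by (1),

$$\Pr[(X,Y,Z')\in\mathcal E]=\sum_z\mathbb E\big[g_z(Y)\mathbf 1\{f_z(X)>g_z(Y)\}\big]\le\beta_\ell.\tag{3}$$

The relative entropy of the law of $(X,Y,Z_{t+\ell})$ with respect to that of $(X,Y,Z')$ equals $I(Z_{t+\ell};X\mid Y)$. This is at most $h$, because $Z_{t+\ell}$ is a function of $v_{t+\ell}$ and $Y$. Applying data processing to the indicator of $\mathcal E$, and using (2) and (3), gives

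$$h\ge(q-\beta_\ell)\log_2(1/\beta_\ell)-1.\qquad\square$$

*Proof of Theorem 3.* Choose a constant $C\ge1$ such that $\beta_\ell\le2^{-16\ell/C}$ for all $\ell\ge C$. Put $\ell=\lceil C(h+1)\rceil$. If $h\le\gamma S$, with $\gamma$ small and $m$ large, then $\ell\le n$. Lemma 8 gives

$$\Pr[Z_t=Z_{t+\ell}\ne\bot]\le2^{-16}+1/16\le1/8.$$

With probability at least $1/3-4e^{-\mu/100}\ge1/4$, neither variable is $\bot$. So with probability at least $1/8$ they are distinct plans.

In that event they differ at more than $\mu/100$ indices of $\mathrm{Tr}(x_t)$. At each such index the level changes: either the rule adopts the other literal, or it ceases to be triggered. Thus $\mathbb E\operatorname{dist}(v_t,v_{t+\ell})\ge\mu/800$ for every $t$. Splitting the run into blocks of $\ell$ steps shows that the rate is at least $\mu/(800\ell)$. For small $\gamma$, this is at least $\gamma S/(h+1)$.

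For part 2, a step changes whether some rule is triggered with probability $2^{1-s}$. A rational agent must then change the level of that rule. $\square$

## Appendix C Correctness and cost of Reconsider

For $0\le\alpha<1$, call $u\in V(y)$ *$\alpha$-firm* in $y$ if

$$\operatorname{val}(w)-\operatorname{val}(u)\le\alpha\|w-u\|\quad\text{for all }w\in V(y).$$

A firm profile is rational, since the left side equals $\|w-u\|$ when $w\ge u$.

**Lemma 9.** *Let $u$ be $\alpha$-firm in $y$.*

1. *Suppose that $\operatorname{dist}(y,y')\le\ell$ and $\alpha<\alpha'<1$. If $u'$ maximises $\operatorname{val}(w)-\alpha'\|w-u\|$ over $V(y')$, then $u'$ is $\alpha'$-firm in $y'$ and $\|u'-u\|\le4K\ell/(\alpha'-\alpha)$.*
2. *If $\alpha\le1/2$, applying* Commit *from $u$ along a path of $\ell$ steps starting at $y$ causes total $\ell_1$ movement at most $8K\ell$.*

*Proof.* If $\operatorname{dist}(y,y')\le\ell$, each $w\in V(y')$ is within $K\ell$ of a member of $V(y)$. Firmness therefore gives

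$$\operatorname{val}(w)-\operatorname{val}(u)\le\alpha\|w-u\|+2K\ell.\tag{4}$$

For part 1, maximality gives, for every $w\in V(y')$,

$$\operatorname{val}(w)-\operatorname{val}(u')\le\alpha'\big(\|w-u\|-\|u'-u\|\big)\le\alpha'\|w-u'\|.$$

So $u'$ is $\alpha'$-firm. Some member of $V(y')$ is within $K\ell$ of $u$, so the maximum is at least $\operatorname{val}(u)-2K\ell$. With (4),

$$\alpha'\|u'-u\|-2K\ell\le\operatorname{val}(u')-\operatorname{val}(u)\le\alpha\|u'-u\|+2K\ell,$$

which gives the bound.

For part 2, let $\Lambda$ be the total movement. Proposition 2 and (4) give $\Lambda\le2K\ell+\Lambda/2+2K\ell$. $\square$

**Lemma 10.** *For $1\le i\le L$, the anchor $y_i$ is always within distance $2R_i$ of the current situation. Given that situation and the seed, it is determined by $O(i\tau_i)$ bits. In $T$ steps of any run, its expected number of changes is at most $9T/\tau_i+1$.*

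*Proof.* If $\tau_i\le1$, the claims are immediate. Otherwise $\tau_i$ and $R_i$ are integers. The distance is at most $R_i+\tau_i\le2R_i$. A position in the list of a covered situation takes $O(i\tau_i)$ bits, since $n/R_i=4^i$.

Fix a situation $x$. The probability that $M_i$ has no member within $R_i$ of $x$ is at most $e^{-\tau_i}\le1/\tau_i$. Since $B(R+1)\le(1+n/(R+1))B(R)$, the expected length of the list is at most $\tau_i(1+n/R_i)^{\tau_i}$. By Markov's inequality, the list is too long with probability at most $1/\tau_i$. So $x$ is uncovered with probability at most $2/\tau_i$.

Call a step *exceptional* if either of its situations is uncovered. The expected number of such steps is at most $4T/\tau_i$. Call a change of anchor at any other step *ordinary*.

After an ordinary change, the anchor belongs to $M_i$ and is within $R_i$ of the situation. If the next change is also ordinary, it comes more than $\tau_i$ steps later. So at most $T/\tau_i$ ordinary changes are followed by an ordinary one. Each remaining ordinary change is either the last change or is followed by an exceptional one. The expected total is at most $T/\tau_i+8T/\tau_i+1$. $\square$

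*Proof of Theorem 4.* **Rationality.** The profile $u_0$ is $0$-firm, and $y_0$ is within $R_0$ of every situation. We have $\operatorname{dist}(y_{i-1},y_i)\le10R_i$ and $\alpha_i-\alpha_{i-1}=1/(2i(i+1))$. By Lemma 9, each $u_i$ is $\alpha_i$-firm in $y_i$, and

$$\|u_i-u_{i-1}\|\le80K\,i(i+1)R_i.\tag{5}$$

Every output is either a result of Commit, or is $u_L$ with $y_L=x$. So it is rational.

**Memory.** During one phase, Commit is applied along a path from $y_L$ of length at most $2R_L+\tau_L=3R_L$. Since $\alpha_L<1/2$, the total movement from $u_L$ is at most $J=24KR_L$.

If $\tau_L\le1$, then $v=u_L$ and no counter is needed. Otherwise $v-u_L$ is an integer vector with at most $n$ coordinates and norm at most $J$. There are at most $\binom{2n+J}{J}\le(e(1+2n/J))^J$ such vectors. As $R_L=\tau2^{-L}=n4^{-L}$, one of them can be stored in $O(K\tau2^{-L}(L+1))=O(K\tau)$ bits.

The counter takes $O(\tau)$ bits, and the anchors take $\sum_iO(i\tau_i)=O(\tau)$ bits. Hence the agent uses at most $c_0K\tau$ bits, for an absolute constant $c_0$.

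**Rate.** Consider the walk that, in each phase, starts at $u_L$, follows the applications of Commit, and returns to $u_L$. It visits all outputs in order. Its length is at most $2J$ per phase, plus the total movement of $u_L$.

In $T$ steps, the number of phases is at most $1+T/\tau_L$ plus the number of anchor changes. Suppose that $i$ is the least index whose anchor changes at a given step. Then $u_{i-1}$ does not change, so by (5) the profile $u_L$ moves by at most

$$2\sum_{j\ge i}80K\,j(j+1)R_j=O(Ki^2R_i).$$

This also covers the cost $2J$ of the new phase. By Lemma 10, the rate is at most

$$\frac{2J}{\tau_L}+\sum_{i=1}^L\frac9{\tau_i}\,O(Ki^2R_i)=O\Big(K+\frac{Kn}{\tau}\sum_{i\ge1}i^22^{-i}\Big)=O(Kn/\tau).$$

If $b\ge c_0K$, take for $\tau$ the largest power of two not exceeding $\min(n,b/(c_0K))$. The rate is then $O(K+K^2S/(b+1))$. If $b<c_0K$, use any fixed choice of a rational profile for each situation. Its rate is at most $S=O(KS/(b+1))$. $\square$

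## Appendix D Proof of Theorem 6

### The upper bound

We use Theorem 1 of Censor-Hillel et al. (2016). Suppose that two graphs differ by the insertion of one vertex, and that both are processed greedily in the same uniformly random vertex order. Then the symmetric difference of the two maximal independent sets has expected size at most $1$.

For each rank $j$, form a graph on the outcome rules. Two rules are adjacent when a prohibition joins their atoms of rank $j$. The seed supplies an independent random order for each rank.

Let $X_1$ be the set of triggered rules. Let $I_j$ be the greedy maximal independent set of the $j$-th graph restricted to $X_j$, and put $X_{j+1}=X_j\setminus I_j$. The plan makes true exactly the atoms of rank $j$ of the rules in $I_j$, for each $j$. It is admissible.

Rules of $X_j$ that share their atom of rank $j$ are nonadjacent and have the same neighbours. So either all or none of them belong to $I_j$. It follows that $I_j$ is exactly the set of rules adopting their $j$-th alternative.

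The profile is rational. Indeed, consider an admissible profile that is componentwise at least as large, and suppose it has the same adopters at all ranks below $j$. Its adopters at rank $j$ form an independent subset of $X_j$ containing $I_j$. By maximality this set is $I_j$. By induction, the two profiles are equal.

Now compare two neighbouring situations, marking the second with primes. The $j$-th order is independent of $X_j$ and $X_j'$. The cited theorem and the triangle inequality give

$$\mathbb E|I_j\triangle I_j'|\le\mathbb E|X_j\triangle X_j'|,\qquad \mathbb E|X_{j+1}\triangle X_{j+1}'|\le2\,\mathbb E|X_j\triangle X_j'|.$$

Since $|X_1\triangle X_1'|=1$, the expected number of changed levels is at most $\sum_{j=1}^k2^{j-1}=2^k-1$.

### The domain for the lower bound

Let $M\ge2$, and let $G$ be a vector space over $\mathbb F_2$ with $N$ elements. Both $M$ and $N$ will be chosen later. Define a graph $U$ whose vertices are the pairs $(i,p)$ with $i\in[M]$ and $p\in G^{[M]\setminus\{i\}}$. The vertices $(i,p)$ and $(j,p')$ are adjacent if $i\ne j$ and $p_j=p'_i$.

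There is an action atom $a_w$ for each nonempty word $w$ over $U$ of length at most $k$. For each word $w$ of length less than $k$ and adjacent vertices $u,u'$, include the prohibition $a_{wu}\Rightarrow_{\mathsf O}\neg a_{wu'}$. For each word $w=u_1\cdots u_k$, include a context atom $e_w$ and the rule

$$r_w:\ e_w\Rightarrow_{\mathsf U}a_{u_1\cdots u_k}\odot a_{u_1\cdots u_{k-1}}\odot\cdots\odot a_{u_1}.$$

This domain is stratified of depth $k$. A rule lies *below* a word if that word is a prefix of its index.

We next define a random situation $x$. For each word $w$ of length less than $k$, choose independent uniform elements $g^w_{ij}\in G$, one for each ordered pair $i\ne j$. Put

$$F_i^w=\{(i,(s+g^w_{ij})_{j\ne i}):s\in G\},\qquad H^w=F_1^w\cup\dots\cup F_M^w.$$

We call $s$ the *index* of the corresponding vertex. For $j\ne i$, the vertex of index $s$ in $F_i^w$ has exactly one neighbour in $F_j^w$. That neighbour has index $s+g^w_{ij}+g^w_{ji}$.

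The empty word is *live*, and $wu$ is live if $w$ is live and $u\in H^w$. The situation $x$ triggers exactly the rules indexed by live words of length $k$. There are $(MN)^k$ of them.

Consider a rational history-independent agent whose rate is at most $\lambda$ on every run. Each step of a run that alternates between two neighbours couples their output distributions. So these distributions have a coupling with expected distance at most $\lambda$. Composing couplings gives the following fact.

> $(*)$ The outputs in two situations at distance $\ell$ can be coupled with expected distance at most $\lambda\ell$.

**Lemma 11.** *In $x$, the expected fraction of triggered rules that adopt an alternative is at most $k\eta$, where $\eta^2=(1+2\lambda+\sqrt M)/M$.*

*Proof.* Fix a word $w$ of length less than $k$ and condition on its being live. This does not affect the variables $g^w_{ij}$. We drop the superscript $w$.

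For each $u\in H$, there are $Q=(MN)^{k-|w|-1}$ triggered rules below $wu$. Let $f(u)\in[0,1]$ be the fraction of them that adopt $a_{wu}$. Because of the prohibitions, $f$ is never positive at two adjacent vertices. Let $\delta_i$ be the average of $f$ on $F_i$, and let $\delta$ be its average on $H$.

Fix $i$. Obtain $x^-$ from $x$ by switching off the $NQ$ triggered rules below the words $wu$ with $u\in F_i$. Neither $x^-$ nor the sets $F_j$ with $j\ne i$ depend on $(g_{ij})_{j\ne i}$.

Couple the outputs in $x$ and $x^-$ by $(*)$. Define $f^-$ on $H\setminus F_i$ from the output in $x^-$, in the same way as $f$. Then

$$D=\frac1N\sum_{u\in H\setminus F_i}|f(u)-f^-(u)|\qquad\text{satisfies}\qquad\mathbb ED\le\lambda.$$

Let $u_s$ be the vertex of index $s$ in $F_i$. Let $A_s$ be the sum of $f^-$ over its $M-1$ neighbours in $H$, and put $\bar A=\frac1N\sum_{u\in H\setminus F_i}f^-(u)$.

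Condition on the output in $x^-$ and on all the random choices defining $x$, except $(g_{ij})_{j\ne i}$. These last variables remain independent and uniform, because the distribution of that output depends only on $x^-$. So the neighbours of $u_s$ are independent and uniform in their respective sets $F_j$. Thus $A_s$ has conditional mean $\bar A$ and conditional variance at most $M$. In particular, $\mathbb E|A_s-\bar A|\le\sqrt M$.

If $f(u_s)>0$, then $f$ vanishes at all neighbours of $u_s$. Each vertex of $H\setminus F_i$ is adjacent to exactly one $u_s$. Therefore $\frac1N\sum_sf(u_s)A_s\le D$, and so

$$\delta_i\bar A\le D+\frac1N\sum_s|A_s-\bar A|.$$

Also $\sum_j\delta_j\le1+\bar A+D$. Combining these bounds with $\delta_i\le1$ gives

$$\mathbb E\Big[\delta_i\sum_j\delta_j\Big]\le1+2\lambda+\sqrt M.$$

Sum over $i$ and divide by $M^2$. This yields $\mathbb E\delta^2\le\eta^2$, and hence $\mathbb E\delta\le\eta$.

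Averaging over the live words of a given length shows that the expected fraction of triggered rules adopting at any one rank is at most $\eta$. There are $k$ ranks. $\square$

### A nearby situation in which every rule is satisfied

For each $w$, the vectors $g^w_{ij}+g^w_{ji}$ with $i<j$ are independent and uniform. They are linearly dependent with probability at most $\theta=2^{M^2}/N$.

If they are linearly independent, choose a linear functional that takes the value $1$ on all of them. Call a vertex of $H^w$ *left* if the functional vanishes on its index, and *right* otherwise. Then half the vertices are left, and no two left vertices are adjacent. If the vectors are dependent, call every vertex of $H^w$ right.

A live word is *right* if each letter is right in the set $H^w$ determined by the preceding letters. Obtain $x'$ from $x$ by switching off the rules indexed by right words of length $k$. Let $\varphi$ be the expected fraction of triggered rules that are switched off. Conditioning on one letter at a time gives $\varphi\le(1/2+\theta)^k$.

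**Lemma 12.** *In every profile rational in $x'$, every triggered rule adopts an alternative.*

*Proof.* Fix a plan with such a profile. We prove the following by downward induction on the length of a right word $w$: every triggered rule below $w$ adopts an atom whose index is longer than $w$. The empty word then gives the lemma.

For length $k$ there is no triggered rule below $w$. Let $w$ be shorter. By induction the claim holds for the rules below $wu$ with $u$ right, and none of these rules adopts $a_{wu}$. There are no triggered rules below $wu$ with $u\notin H^w$.

Modify the plan by making $a_{wu}$ true for the left vertices $u$ of $H^w$, and false for all other $u\in U$. The new plan is admissible. No level decreases, since no adopted atom becomes false. If a triggered rule below $wu$, with $u$ left, violated the claim, its level would increase. This contradicts rationality. $\square$

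*Completion of the proof.* Couple the outputs in $x$ and $x'$ by $(*)$. By Lemma 12, every rule triggered in $x'$ that adopts nothing in $x$ changes its level. Take expectations, divide by $(MN)^k$, and apply Lemma 11. We obtain $\lambda\varphi\ge1-\varphi-k\eta$, and hence

$$(\lambda+1)(1/2+\theta)^k\ge1-k\eta.\tag{6}$$

We may assume that $\varepsilon<1$. Set $\lambda=2^k-1-\varepsilon$, so that $(\lambda+1)2^{-k}<1$. Choose $M$ so large that $1-k\eta>(\lambda+1)2^{-k}$. Then choose $N$ so large that (6) fails. Both choices depend only on $k$ and $\varepsilon$. In the resulting domain, no rational history-independent agent has rate at most $2^k-1-\varepsilon$ on every run. $\square$
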